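# Monotone DNF are Cheapest to Teach, per Term, near $2^{\sqrt n}$ Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Servedio and Wan [11] showed that monotone DNF with at most $s$ terms over $n$ variables have average teaching dimension $O(ns)$, by spending one example on each literal. We ask how many examples per term are really needed. As $s$ grows, this number falls from about $n$ to $O(\log n)$, which it reaches at $\log s=\sqrt{n/\ln n}$. It then jumps to about $\sqrt n$ within a narrow window, and climbs back to $\Theta(n)$ at $s=2^{\Theta(n)}$.

We determine the average teaching dimension up to a doubly logarithmic factor before the window, a polylogarithmic factor inside it, and a constant factor after it. For $n\le s\le\mathrm{poly}(n)$ it is $ns(\log\log n)^{\Theta(1)}/\log^3 n$. The last lower bound goes beyond counting, and uses a compression argument to show that the examples in a teaching set must duplicate each other's work.

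## 1 Introduction

In the teaching model of Goldman and Kearns [9], a teacher who knows the target concept presents labeled examples until no other concept in the class agrees with them. The fewest examples that suffice is the *teaching dimension* of the target. A handful of degenerate concepts can make its maximum exponential, so it is often more informative to average it over the class.

Anthony *et al.* [1] bounded this average by $O(n^2)$ for linear threshold functions. Kushilevitz *et al.* [10] showed that it is $O(\sqrt{|\mathcal C|})$ for every class $\mathcal C$, and Balbach [3] proved linear bounds for 2-term DNF and 1-decision lists. The work closest to ours is that of Lee, Servedio and Wan [11], who proved an $O(ns)$ bound for DNF and for monotone DNF with at most $s\le 2^{\Theta(n)}$ terms. For monotone DNF we know of no later improvement, and of no lower bound beyond the immediate $\Omega(n+s)$.

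The bound $ns$ looks natural. It is the order of the number of bits needed to describe the target, so a learner making membership queries cannot beat it. The teaching sets of [9, 11] attain it by giving, for each literal of each term, a negative example showing that the literal cannot be dropped. In a typical non-monotone DNF the terms are far apart, and such an example serves only one term. Monotone terms all meet at the top of the cube, so one example may serve many of them. How much can a teacher save by sharing examples between terms?

**Our Results.** Let $\mathrm{ATD}(n,s)$ be the average teaching dimension of the class of functions on $\{0,1\}^n$ that have a monotone DNF with at most $s$ terms. Our main result, proved in Sections 3 and 4, shows that there are three regimes. Here $\log$ is to base 2, and a tilde hides powers of $\log n$.

**Theorem 1.** *Let $(\log n)^{20}\le s\le 2^{n/5}$ and $k=\lceil\log s\rceil$.*

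*(a) If $k\le\sqrt{n/\ln n}$, then*
$$\Omega\Big(\frac{ns}{k^2\log n}\Big)\le \mathrm{ATD}(n,s)\le O\Big(\frac{ns\,\log\log(ns)}{k^2\log n}\Big).$$

*(b) If $\sqrt{n/\ln n}\le k\le3\sqrt{n\ln n}$ and $a=\min\{1,\,k/\sqrt{n\ln n}\}$, then*
$$\mathrm{ATD}(n,s)=\widetilde\Theta\big(s\,n^{a-a^2/2}\big).$$

*(c) If $k\ge3\sqrt{n\ln n}$, then*
$$\mathrm{ATD}(n,s)=\Theta\Big(\frac{sk}{\log(n/k)}\Big).$$

Thus when $\log s=n^\gamma$, a term costs $n^{1-2\gamma+o(1)}$ examples for $\gamma<1/2$, and $n^{\gamma+o(1)}$ examples for $\gamma>1/2$. The exponent jumps from $0$ to $1/2$, and part (b) gives the shape of the jump. In the range of the theorem, the bound of [11] is tight exactly when $\log s=\Omega(n)$, and it can be too large by a factor $\Omega(n/\log n)$.

The lower bound in (a) would be tight if the literals could be divided among the most efficient examples with little repetition. In Section 5 we show that they cannot.

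**Theorem 2.** *If $s\ge n$ and $k=\lceil\log s\rceil\le\sqrt{n/\ln n}$, then*
$$\mathrm{ATD}(n,s)=\Omega\Big(\frac{ns\,\sqrt{\log\log s}}{k^2\log n}\Big).$$

So in this range a power of $\log\log s$ belongs in the answer, with exponent between $1/2$ and $1$.

We prove both theorems by turning teaching into a random covering problem. This problem is similar in spirit to finding the shortest DNF of a random function [14]. Its covering objects are hitting sets of a random set system, whose minimum size has been studied in [2, 5].

## 2 Preliminaries

A *teaching set* for $f$ in a class $\mathcal C$ is a set of labeled examples with which $f$, and no other member of $\mathcal C$, is consistent. Its minimum size is $TD(f)$. As in [11], $\mathcal M_s$ is the class of monotone functions with exactly $s$ minimal true points, $\mathcal M_{\le s}=\bigcup_{s'\le s}\mathcal M_{s'}$, and $\mathbf 1|_{Z=0}$ is the point whose set of zeros is $Z$. Teaching is always with respect to $\mathcal M_{\le s}$.

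Throughout, $n$ is sufficiently large and $(\log n)^{20}\le s\le2^{n/5}$. We put
$$k=\lceil\log s\rceil,\qquad b=k\ln(n/k).$$
Then $b\le s^{0.06}$, and at most $(en/2k)^{2k}\le e^{3b}$ subsets of $[n]$ have size at most $2k$.

Besides Hoeffding's inequality, we use two standard bounds for a binomial variable $X$ with mean at most $\mu$:
$$\Pr[X\ge r]\le e^{-r}\ \text{ for } r\ge8\mu,\qquad \Pr[X\ge r]\le\mu^r\ \text{ for integers } r\ge1.\tag{1}$$
Also, let $Y,Y'$ be independent uniform subsets of a $z$-element set, of a fixed size at most $j\le z$. A union bound over subsets of $Y$ gives
$$\Pr\big[|Y\cap Y'|>j/2\big]\le(4j/z)^{j/2}.\tag{2}$$

**Teaching as covering.** We view monotone terms $T_1,\dots,T_s$ as subsets of $[n]$. An *occurrence* is a pair $(t,i)$ with $i\in T_t$. A set $Z\subseteq[n]$ *isolates* $(t,i)$ if $Z\cap T_t=\{i\}$. Let $W(Z)$ be the set of occurrences that $Z$ isolates; it contains at most one from each term.

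A *transversal* is a set that meets every term. The negative points of $T_1\vee\dots\vee T_s$ are exactly the points $\mathbf 1|_{Z=0}$ with $Z$ a transversal.

The *cost* of a family of transversals is its size plus the number of occurrences that no member isolates. Let $\tau$ be the minimum cost. If the terms are pairwise incomparable, then $([n]\setminus T_t)\cup\{i\}$ is a transversal isolating $(t,i)$. In that case some family of $\tau$ transversals isolates every occurrence.

**Lemma 1.** *If $f\in\mathcal M_s$ has terms $T_1,\dots,T_s$, then $TD(f)=s+\tau$.*

*Proof.* Deleting $T_t$ changes $f$, and does so only at positive points that satisfy no other term. Hence $s$ positive examples are needed. Deleting $i$ from $T_t$ changes $f$, and does so only at negative points $\mathbf 1|_{Z=0}$ for which $Z$ isolates $(t,i)$. Hence $\tau$ negative examples are needed.

Conversely, give the $s$ minimal true points, together with the negative examples from $\tau$ transversals that isolate every occurrence. Any consistent monotone function has each $T_t$ as a minimal true point, and a member of $\mathcal M_{\le s}$ can have no others. □

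From now on $T_1,\dots,T_s$ are independent uniform subsets of $[n]$. The passage to this model follows [11].

**Lemma 2.** *We have $\mathrm{ATD}(n,s)=O(s+\mathbf E\tau)$. If $\tau\ge M$ with probability $1-o(1)$, then $\mathrm{ATD}(n,s)\ge(1-o(1))M$.*

*Proof.* The terms are pairwise incomparable with probability at least $1-s^2(3/4)^n=1-o(1)$. Conditioned on this, they define a uniform member of $\mathcal M_s$. Thus $|\mathcal M_s|\ge(1-o(1))2^{ns}/s!$, whereas
$$|\mathcal M_{\le s-1}|\le\sum_{j<s}2^{nj}/j!=O(s2^{-n})\,|\mathcal M_s|.$$
Every function can be taught with $2^n$ examples, so $\mathcal M_{\le s-1}$ contributes $O(s)$ to the average. Both claims now follow from Lemma 1. □

For $x\ge0$, call a term *$x$-long* if it has more than $n/2+x\sqrt n/2$ variables. This has probability at most $e^{-x^2/2}$. For $x\le\sqrt{\ln n}$ it has probability $\Omega(e^{-x^2/2}/(1+x))$ [6, Chapter VII].

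## 3 Lower Bounds

Two effects limit what one negative example can do. First, a transversal cannot be much smaller than $k$, and so it isolates $O(kb)$ occurrences. Second, a term that meets it only once tends to be shorter than average by about $k/2$. When $k$ exceeds $\sqrt n$, this means that almost all the occurrences it isolates lie in atypical terms.

Call a set $Z$ *small* if $s2^{-|Z|}>4b$, *large* if $|Z|>2k$, and *medium* otherwise. A medium set has size at least $k-O(\log b)$. Put $w=64kb$.

**Lemma 3.** *With probability $1-o(1)$, there are at least $0.49ns$ occurrences, no small set is a transversal, every medium set isolates at most $w$ occurrences, and every large set isolates $O(\log(n/k))$ occurrences.*

*Proof.* The first claim follows from Hoeffding's inequality. There are at most $e^{3b}$ small sets, and each is a transversal with probability at most $e^{-4b}$.

If $|Z|=j$, then $|W(Z)|$ is binomial with mean $sj2^{-j}$. For a medium set the mean is at most $8kb$, so (1) and a union bound apply. For $j>2k$ the mean is at most $j2^{-j/2}\le e^{-j/4}$, and there are at most $(n/k)^{2j}$ sets of size $j$. By (1), the probability that some large set isolates at least $\lceil12\ln(n/k)\rceil$ occurrences is at most $\sum_{j>2k}(n/k)^{-j}=o(1)$. □

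**Proof of the lower bounds in Theorem 1.** By Lemma 2 it suffices to bound $\tau$ with probability $1-o(1)$. Lemma 3 gives $\tau\ge0.49ns/w$, which proves (a).

For the other parts, fix a medium set $Z$ of size $j$. The number of occurrences in $x$-long terms that $Z$ isolates is binomial. Applying Hoeffding's inequality to the variables outside $Z$ bounds its mean by
$$8kb\,\exp\Big(-\tfrac12\big(x+\tfrac{j-2}{\sqrt n}\big)^2\Big).\tag{3}$$

For (b), take $x=(1-a)\sqrt{\ln n}$. Since $j\ge k-O(\log n)$, the quantity (3) is $O(kb/\sqrt n)=\widetilde O(\sqrt n)$. We also have $b=\widetilde O(\sqrt n)$. So by (1), a union bound and Lemma 3, every transversal isolates $\widetilde O(\sqrt n)$ occurrences in $x$-long terms. With probability $1-o(1)$ there are $\widetilde\Omega(sn^{-(1-a)^2/2})$ such terms, each with more than $n/2$ occurrences. Therefore
$$\tau=\widetilde\Omega\big(sn^{1/2-(1-a)^2/2}\big)=\widetilde\Omega\big(sn^{a-a^2/2}\big).$$

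For (c), take $x=0$. Here $j-2\ge0.9k$ and $8kb\le n^2\le e^{2k^2/(9n)}$, so (3) is at most $e^{-k^2/(6n)}$. Let $r=\lceil24nb/k^2\rceil$. By (1), $Z$ isolates at least $r$ occurrences in $0$-long terms with probability at most $e^{-4b}$. A union bound and Lemma 3 show that every transversal isolates $O(r)$ of them. With probability $1-o(1)$ at least $s/3$ terms are $0$-long, so $\tau=\Omega(ns/r)=\Omega(sk/\log(n/k))$. □

## 4 Constructing Teaching Sets

We give two constructions. The first uses unusually short transversals, each of which serves many variables. The second treats one variable at a time and reaches the long terms that the first misses.

Both end with the same *selection step*. Given a collection of candidates and numbers $\nu>0$ and $L\ge1$, keep each candidate independently with probability $\min\{1,2L/\nu\}$. An occurrence that is isolated by at least $\nu/2$ candidates is then missed with probability at most $e^{-L}$.

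### 4.1 Teaching with short transversals

**Lemma 4.** *Let $k\le\sqrt{n\ln n}$, $0\le x\le2\sqrt{\ln n}$ and $L\ge1$. One can choose a family of transversals of expected size*
$$O\Big(\frac{Lns}{kb}\exp\Big(\frac{xk}{\sqrt n}+\frac{k^2}{2n}\Big)\Big)$$
*that misses, in expectation, at most $ns\,(e^{-L}+O(s^{-1/3}))$ occurrences in terms that are not $x$-long.*

*Proof.* Choose $j$ so that $\lambda=s2^{-j}$ lies in $(b/20,b/10]$. Then $0.9k\le j\le k$. The candidates are the transversals of size $j$, and their expected number is $\binom nj(1-2^{-j})^s$. Put
$$z_0=\lceil n/2-x\sqrt n/2\rceil\ge n/3,\qquad\nu=\binom{z_0}{j-1}(1-2^{-j})^s.$$

Condition on a term $T_t$ that is not $x$-long, so that $z=n-|T_t|\ge z_0$, and fix $i\in T_t$. Let $X$ count the candidates that isolate $(t,i)$. Then $\mathbf EX=\binom z{j-1}(1-2^{-j})^{s-1}\ge\nu$.

If two $j$-sets share $h+1$ elements, a random term meets both with probability
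$$1-2^{1-j}+2^{h+1-2j}\le(1-2^{-j})^2(1+2^{h+2-2j}).$$
It follows that
$$\frac{\mathbf EX^2}{(\mathbf EX)^2}\le\mathbf E_h\exp(\lambda2^{h+2-j}),$$
where $h$ is the size of the intersection of two random $(j-1)$-subsets of $[n]\setminus T_t$.

For $h\le j/2$ the exponential is $1+O(bs^{-0.45})=1+O(s^{-1/3})$. It is always at most $e^{2\lambda}\le e^{0.2b}$, and (2) gives $\Pr[h>j/2]\le(12k/n)^{0.45k}\le e^{-0.4b}$. So the ratio is $1+O(s^{-1/3})$, and Chebyshev's inequality gives $\Pr[X<\nu/2]=O(s^{-1/3})$.

The selection step now gives the bound on missed occurrences. The expected number of candidates kept is at most
$$2L\,\frac{\binom nj}{\binom{z_0}{j-1}}\le\frac{Ln2^j}{j}\prod_{l=0}^{j-2}\frac{1-l/n}{1-x/\sqrt n-2l/n}.$$
The logarithm of the $l$-th factor is at most $x/\sqrt n+l/n+O((\log n)/n)$. Since $2^j<20s/b$, the lemma follows. □

### 4.2 Teaching one variable at a time

Suppose that $Y\subseteq[n]\setminus\{i\}$ meets every term not containing $i$. Then $Y\cup\{i\}$ is a transversal, and it isolates every occurrence $(t,i)$ with $Y\cap T_t=\emptyset$. The next lemma finds sets $Y$ that avoid many terms at once. Call a subset of an $m$-element set *balanced* if its size is within $\sqrt{m\ln n}$ of $m/2$. A uniform subset is unbalanced with probability at most $2n^{-2}$.

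**Lemma 5.** *There is a constant $C_0$ for which the following holds. Let $k\ge n^{1/3}$, let $|J|=m$ with $C_0k\le m\le n$, and put $\Lambda=k^2/m+\ln n$. Let $U_1,\dots,U_u,U'_1,\dots,U'_v$ be independent random subsets of $J$, with $u,v\le s$. Suppose that each $U'_t$ is uniform and that the distribution of each $U_t$ is invariant under permutations of $J$.*

*For any $L\ge1$, one can choose a family of subsets of $J$, each meeting all the $U'_t$, of expected size*
$$O\Big(\frac{Lu\Lambda}{k\ln(m/k)}\Big),$$
*such that the expected number of balanced $U_t$ meeting every member is at most $ue^{-L}+O(s/n^2)$.*

*Proof.* Condition on the sizes of the $U_t$, and group the balanced ones by size. Groups with fewer than $s/n^3$ members contain $O(s/n^2)$ sets in total, and we ignore them. We treat the other groups separately. So assume that $u\ge s/n^3$ and that every $U_t$ omits exactly $z$ elements, where $|z-m/2|\le\sqrt{m\ln n}$. In particular $m/3\le z\le2m/3$. It suffices to achieve the size bound while failing on each $U_t$ with probability at most $e^{-L}+O(n^{-2})$.

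Let $j=k+\lceil2\log n\rceil\le1.1k$. A fixed $j$-set meets all the $U'_t$ with probability $\eta\ge1-n^{-2}$. Provided $C_0\ge10$, it avoids $U_t$ with probability
$$p=\binom zj\Big/\binom mj\ge\Big(\frac{z-j}m\Big)^j\ge2^{-j}e^{-O(\Lambda)},$$
where we used $k\sqrt{(\ln n)/m}\le\Lambda$. Hence $n/(up)\le e^{C_1\Lambda}$ for an absolute constant $C_1\ge1$. Take $C_0=\max\{20C_1,14^3\}$, so that $C_1\Lambda\le k/10$, and put
$$r=\Big\lceil\frac{k\ln(m/k)}{12C_1\Lambda}\Big\rceil\le n\le u.$$

A candidate is a pair $(Y,R)$ such that $Y$ is a $j$-subset of $J$ meeting all the $U'_t$, $R$ is an $r$-subset of $[u]$, and $Y\cap U_t=\emptyset$ for all $t\in R$. Condition on $U_1$, and let $X$ count the candidates with $1\in R$. Its mean is
$$\nu=\binom zj\binom{u-1}{r-1}p^{r-1}\eta.$$
By symmetry, the expected total number of candidates is $\nu u/r$.

To bound the second moment, take independent uniform $j$-sets $Y,Y'\subseteq J\setminus U_1$ and independent uniform $r$-sets $R,R'$ containing $1$. Write $h=|Y\cap Y'|$ and $g=|R\cap R'|-1$. A set $U_t$ with $t\neq1$ avoids $Y\cup Y'$ with probability at most $p(2/3)^{j-h}$. Therefore $\mathbf EX^2/\nu^2\le\eta^{-2}\,\mathbf E\,\theta_h^{\,g}$, where $\theta_h=(2/3)^{j-h}/p$. For any $\theta>0$,
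$$\mathbf E\,\theta^g\le\sum_l\theta^l\,\mathbf E\binom gl\le\sum_l\theta^l\binom{r-1}l\Big(\frac ru\Big)^l=\Big(1+\frac{\theta r}u\Big)^{r-1}.$$
Since $g$ and $h$ are independent,
$$\frac{\mathbf EX^2}{\nu^2}\le\eta^{-2}\,\mathbf E_h\big(1+e^{C_1\Lambda}(2/3)^{j-h}\big)^{r-1}.$$

For $h\le j/2$, the power is at most $(1+e^{-k/10})^n=1+O(n^{-2})$. It is always at most $e^{2C_1\Lambda(r-1)}\le(m/k)^{k/6}$, while (2) gives
$$\Pr[h>j/2]\le(14k/m)^{k/2}\le(k/m)^{k/3}.$$
So the ratio is $1+O(n^{-2})$, and $\Pr[X<\nu/2]=O(n^{-2})$. The selection step keeps at most $2Lu/r$ candidates in expectation, and their sets $Y$ form the required family. □

### 4.3 Average-case teaching dimension of monotone DNF

**Proof of the upper bounds in Theorem 1.** Each claimed bound is $\Omega(s)$, so by Lemma 2 it suffices to bound $\mathbf E\tau$.

(a) Apply Lemma 4 with $x=\sqrt{2\ln n}$ and $L=\ln(kb)=O(\log\log(ns))$. The exponential factor is $O(1)$. The $x$-long terms contain at most $s$ occurrences in expectation, and $O(ns/(kb))$ other occurrences are missed in expectation. Hence $\mathbf E\tau=O(s+Lns/(kb))$, where $b=\Theta(k\log n)$.

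(b) Take $L=\ln n$ and $x=(1-a)\sqrt{\ln n}$. If $a<1$, apply Lemma 4. We have $n/(kb)=O(1)$ and
$$\frac{xk}{\sqrt n}+\frac{k^2}{2n}=\Big(a-\frac{a^2}2\Big)\ln n,$$
so the terms that are not $x$-long are handled at expected cost $\widetilde O(sn^{a-a^2/2})$. Call the $x$-long terms *remaining*. If $a=1$, call all terms remaining. In either case the expected number of remaining terms is at most $sn^{-(1-a)^2/2}$.

Fix a variable $i$. Condition on which terms contain $i$ and on the sizes of those terms. Apply Lemma 5 with $J=[n]\setminus\{i\}$, taking the $U_t$ from the remaining terms that contain $i$, and the $U'_t$ from all terms that do not contain $i$. Here $\Lambda=O(\log n)$, so we use $\widetilde O(u/\sqrt n)$ transversals in expectation. The expected number of missed occurrences of $i$ in remaining terms, including unbalanced ones, is $O(s/n)$. Summing over $i$ gives expected cost
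$$\widetilde O\big(\sqrt n\cdot sn^{-(1-a)^2/2}\big)+O(s)=\widetilde O\big(sn^{a-a^2/2}\big).$$

(c) Since $\tau\le ns$, we may assume that $n/k$ exceeds a large constant. To avoid losing a logarithmic factor, we work in rounds on fresh variables. Fix $i$, let $d=\lfloor\frac12\log(n/k)\rfloor$, and choose disjoint sets $J_1,\dots,J_d\subseteq[n]\setminus\{i\}$ of sizes $m_l=\lfloor n/2^{l+1}\rfloor$. Then $m_l/k\ge\frac13\sqrt{n/k}\ge C_0$.

In round $l$, apply Lemma 5 with $L=3$ to the restrictions of the terms to $J_l$. The $U_t$ come from the $u_l$ terms whose occurrence of $i$ has not yet been isolated, and the $U'_t$ from the terms not containing $i$. Earlier rounds do not look at $J_l$, so these restrictions are independent and uniform.

We get $\mathbf Eu_{l+1}\le\mathbf Eu_l/16+O(s/n^2)$. As $16^d\le n^2$, this gives $\mathbf Eu_l=O(16^{-l}s)$ for $l\le d+1$. In round $l$ we have $\Lambda\le2k^2/m_l$, so the expected number of transversals used is
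$$O\Big(\frac{k\,\mathbf Eu_l}{m_l\ln(m_l/k)}\Big)=O\Big(\frac{8^{-l}sk}{n\ln(n/k)}\Big).$$
After the last round, $O(sk^2/n^2)=O(sk/(n\ln(n/k)))$ occurrences of $i$ remain in expectation. Summing over $l$ and $i$ gives $\mathbf E\tau=O(sk/\log(n/k))$. □

## 5 Examples Must Overlap

We now prove Theorem 2. In this section $s\ge n$ and $k\le\sqrt{n/\ln n}$, so $k\ge\log n$, $b=\Theta(k\log n)$ and $w=k^{O(1)}$. Put
$$K=\frac{\sqrt{\ln k}}{50},\qquad M=\Big\lfloor\frac{Kns}w\Big\rfloor,\qquad\delta=2^{-10K},\qquad\rho=\frac1{10K}.$$
We will show that $\tau>M$ with probability $1-o(1)$.

The idea is to take a cover of size at most $M$ and repeatedly replace one of its sets by two sets of half strength that are about equally useful. By convexity, half-strength sets cannot come close to covering everything, so the process must get stuck with many sets unreplaced. These sets stand out from almost all others, which means that a small random sample identifies them. But transversals with so short a description cannot isolate many occurrences. Using a small sample to confine a large family resembles the use of fingerprints in the container method [4, 15].

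### 5.1 Preliminaries

We need three known tools. The first is a form of the Satisfiability Coding Lemma of Paturi, Pudlák and Zane.

**Fact 1 ([13]).** *Let $F$ be a CNF on $n$ variables with clauses of size at most $d$. For a satisfying assignment $y$, let $I(y)$ be the number of neighbors of $y$ that falsify $F$. Then $\sum_{y:F(y)=1}2^{-n+I(y)/d}\le1$.*

The second is the tail bound for read-$D$ families. It follows from Finner's generalized Hölder inequality [7] and Hoeffding's lemma; see also [8].

**Fact 2.** *Let $S$ be a sum of at most $w$ random variables with values in $[-B,B]$. Suppose that they are functions of independent coins, each of which affects at most $D$ of them. Then $\Pr[|S-\mathbf ES|\ge t]\le2\exp(-t^2/(2B^2Dw))$.*

The third is the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [12]. We include the calculation for the form we need.

**Lemma 6.** *There is a function $\psi$ on the nonnegative integers with $|\psi|\le\delta^{-2/\rho}$ such that, for every $N\ge0$,*
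$$\big|\mathbf E\,\psi(\mathrm{Bin}(N,\rho))-\mathbb 1[N=0]\big|\le\delta.$$

*Proof.* Let $P$ be Poisson with mean $\mu=2\ln(1/\delta)$, and let $\psi(l)=(1-1/\rho)^l\Pr[P\ge l]$. Then $|\psi|\le\mathbf E\rho^{-P}\le e^{\mu/\rho}$ and $\psi(0)=1$. For $N\ge1$ the expectation equals
$$(1-\rho)^N\,\mathbf E\sum_{l\le P}(-1)^l\binom Nl=(1-\rho)^N\,\mathbf E\Big[(-1)^P\binom{N-1}P\Big]=(1-\rho)^Ne^{-\mu}\mathcal L_{N-1}(\mu),$$
where $\mathcal L_{N-1}$ is the Laguerre polynomial. The classical bound $|\mathcal L_{N-1}(\mu)|\le e^{\mu/2}$ for $\mu\ge0$ [16, §7.21] completes the proof. □

### 5.2 Generic sets

Say that $Y$ is *near* $Z$ if $|Z\setminus Y|\le\log k$. Put $q=\lceil16\ln n\rceil$ and $\Delta=\lceil\sqrt k\rceil$.

**Lemma 7.** *With probability $1-o(1)$ the following hold.*

*(i) If $Y,Z$ are medium and $Y$ is not near $Z$, then $|W(Y)\cap W(Z)|\le w/k$.*

*(ii) For any $q$ of the terms, at most $e^{O(k)}$ sets meet each of them in exactly one variable.*

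*Proof.* (i) A term contributes only if it meets $Y$ exactly once and avoids $Z\setminus Y$. The number of such terms is binomial with mean at most $8b$. Since $w/k=64b$, we can apply (1) and a union bound over at most $e^{6b}$ pairs.

(ii) Call a variable *rare* if it lies in at most $q/4$ of the given terms. Variables are rare independently, each with probability at most $e^{-q/8}\le n^{-2}$. So there are at least $20k$ rare variables with probability at most $n^{-20k}$. There are at most $s^q\le n^{12k}$ choices of terms, so with probability $1-o(1)$ this happens for none of them.

A set meeting each of the $q$ terms exactly once has at most three variables that are not rare. Hence there are at most $2^{20k}(n+1)^3=e^{O(k)}$ such sets. □

Let $\mathcal S$ be a family of at most $2M$ medium sets. A medium set $Z$ is *generic* for $\mathcal S$ if:

1. no member of $\mathcal S$ is near $Z$; and
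2. at most $q$ occurrences can be deleted from $W(Z)$ so that each member of $\mathcal S$ isolates at most $\Delta$ of the rest.

**Lemma 8.** *There is an integer $V=\exp(O(k+\sqrt k\log n))$, depending only on $n$ and $s$, with the following property. If the conclusions of Lemmas 3 and 7 hold, then for every such $\mathcal S$ at most $V$ medium sets are not generic.*

*Proof.* Note that $M\le ns\le4^k$. Condition 1 fails for at most $2M\cdot2^{2k}(n+1)^{\log k}$ sets.

Suppose that condition 2 fails for $Z$. Repeatedly choose a member of $\mathcal S$ that isolates at least $\Delta$ undeleted occurrences of $W(Z)$, and delete $\Delta$ of these. This can be done $g=\lceil q/\Delta\rceil$ times. There are at most $(2Mw^\Delta)^g$ possibilities for the deleted occurrences. They lie in at least $q$ different terms, each of which meets $Z$ exactly once. By Lemma 7(ii), the number of such $Z$ is at most
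$$(2Mw^\Delta)^ge^{O(k)}=\exp\big(O(k+\sqrt k\log n)\big).\qquad\square$$

Observe that $\ln V=O(b/\log k)$, and so $M\ln(V+1)=o(ns/k)$.

### 5.3 Sketches

A *sketch* is a pair $(A,\mathcal R)$, where $A\subseteq[s]$ and $\mathcal R$ is a family of medium sets. It is *short* if $|A|\le s/10$ and $|\mathcal R|\le2\rho M$. A sketch gives each medium set $Z$ the score
$$\sigma(Z)=20\sum_{(t,i)\in W(Z),\ t\in A}\psi\Big(\big|\{Y\in\mathcal R:\ Y\text{ is not near }Z,\ (t,i)\in W(Y)\}\big|\Big).$$
Its *shortlist* consists of the $V$ medium sets of highest score (all of them, if there are fewer), with ties broken in a fixed order. The scores depend only on the sketch and on the terms indexed by $A$.

**Lemma 9.** *With probability $1-o(1)$, the following holds for every short sketch. Any family of at most $M$ transversals from its shortlist isolates at most $ns/5$ distinct occurrences.*

*Proof.* Such a family is described by the sketch and the ranks of its members in the shortlist. The number of descriptions is at most
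$$2^s\,(e^{3b}+1)^{2\rho M}\,(V+1)^M\le\exp\Big(\big(\tfrac1{80}+o(1)\big)\frac{ns}k\Big).$$

Fix a description and condition on the terms indexed by $A$. This fixes the family. Regard its members as the clauses of a monotone CNF $F$ of width at most $2k$. If they are all transversals, then every $T_t$ satisfies $F$, and $I(T_t)$ is the number of occurrences in $T_t$ that the family isolates. If the family isolates more than $ns/5$ occurrences, then $\sum_{t\notin A}I(T_t)>ns/10$.

The terms outside $A$ are still independent and uniform, and by Fact 1 each satisfies $\mathbf E\big[F(T_t)\,2^{I(T_t)/(2k)}\big]\le1$. Markov's inequality, applied to the product over $t\notin A$, shows that the description gives a violating family with probability at most $2^{-ns/(20k)}$. Since $(\ln2)/20>1/80$, a union bound completes the proof. □

### 5.4 Proof of Theorem 2

Fix pairwise incomparable terms satisfying the conclusions of Lemmas 3, 7 and 9, and suppose that $\tau\le M$. Take at most $M$ transversals that isolate every occurrence, and discard the large ones. Each discarded set isolates $O(\log n)\le\delta w$ occurrences. We are left with a family of medium transversals that misses at most $\delta wM$ occurrences.

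**Softening the cover.** We maintain a family $\mathcal S$ of medium sets. Each member $Y$ is either *hard*, with strength $\alpha_Y=1$, or *soft*, with strength $\alpha_Y=1/2$. Initially $\mathcal S$ is the family above and all its members are hard. With $e$ ranging over occurrences, define
$$\Phi=\sum_e\ \prod_{Y\in\mathcal S:\ e\in W(Y)}(1-\alpha_Y),\qquad G(Z)=\sum_{e\in W(Z)}\ \prod_{\substack{Y\in\mathcal S:\ e\in W(Y)\\ Y\text{ not near }Z}}(1-\alpha_Y).$$
Initially $\Phi\le\delta wM$.

Repeat the following move as long as possible. Find a hard $Z\in\mathcal S$ and a set $Z'$ generic for $\mathcal S$ with $G(Z')\ge G(Z)-5\delta w$. Add $Z'$ as a soft set, and then make $Z$ soft. The set $Z'$ need not be a transversal.

Adding $Z'$ lowers $\Phi$ by exactly $G(Z')/2$, because no earlier member is near $Z'$. Softening $Z$ raises $\Phi$ by at most $G(Z)/2$, because $Z$ is near itself and omitting further factors only increases the products. Here $G$ is evaluated before the move. Thus a move raises $\Phi$ by at most $2.5\delta w$.

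There are at most $M$ moves. Throughout, $|\mathcal S|\le2M$ and the total strength is at most $M$. When the process stops,
$$\Phi\le4\delta wM\le4K2^{-10K}ns,\tag{4}$$
and
$$G(Z)>G(Z')+5\delta w\quad\text{for every hard }Z\text{ and generic }Z'.\tag{5}$$

**Identifying the hard sets.** Choose a random sketch, using independent coins. Put each $t\in[s]$ into $A$ with probability $1/20$, and each $Y\in\mathcal S$ into $\mathcal R$ with probability $\rho\alpha_Y$. Since $s$ and $\rho M$ tend to infinity, the sketch is short with probability $1-o(1)$.

We may think of $Y$ as first being activated with probability $\alpha_Y$ and then kept with probability $\rho$. The summand for $e$ in $G(Z)$ is the probability that $e$ is isolated by no activated set that is not near $Z$. Hence Lemma 6 gives
$$|\mathbf E\sigma(Z)-G(Z)|\le\delta w\quad\text{for every medium }Z.$$
The score $\sigma(Z)$ has one random summand for each occurrence in $W(Z)$. Each summand is bounded in absolute value by $B=20\delta^{-2/\rho}=20\cdot2^{200K^2}\le k^{0.1}$. We also have $\delta\ge k^{-0.1}$. The coin for an index $t$ affects at most one summand.

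Suppose that $Z$ is hard. By Lemma 7(i), each coin affects at most $w/k$ summands. Fact 2 gives
$$\Pr[\sigma(Z)<G(Z)-2\delta w]\le2\exp\big(-\delta^2k/(2B^2)\big)\le k^{-2}.$$
So with probability at least $1-1/k$, all but at most $M/k$ hard sets satisfy $\sigma(Z)\ge G(Z)-2\delta w$.

Suppose that $Z'$ is generic. The occurrences deleted in condition 2 contribute at most $2qB\le\delta w/2$ to the deviation of $\sigma(Z')$ from its mean. Each coin affects at most $\Delta$ of the other summands. Fact 2 gives
$$\Pr[\sigma(Z')>G(Z')+2\delta w]\le2\exp\big(-\delta^2w/(8B^2\Delta)\big)\le2\exp(-4k^{0.1}b)\le e^{-4b}.$$
So with probability $1-o(1)$, every generic set satisfies $\sigma(Z')\le G(Z')+2\delta w$.

By (5), there is therefore a short sketch for which all but at most $M/k$ hard sets score strictly higher than every generic set. By Lemma 8 these hard sets are on the shortlist. They are transversals, so Lemma 9 shows that all the hard sets together isolate at most $ns/5+wM/k\le0.24ns$ occurrences.

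**The contradiction.** At least $ns/4$ occurrences are thus isolated by no hard set. The soft sets isolate at most $2Mw\le2Kns$ occurrences, counted with multiplicity. So on average these occurrences are isolated by at most $8K$ soft sets each. By convexity,
$$\Phi\ge\frac{ns}4\,2^{-8K}.$$
This contradicts (4), since $K\to\infty$. Hence $\tau>M$ with probability $1-o(1)$, and Lemma 2 gives Theorem 2. □

For $s\ge n$, a factor $\sqrt{\log\log s}$ remains between Theorem 1(a) and Theorem 2. We expect the upper bound to be correct. Our constructions also search through superpolynomially many candidates when $s=\mathrm{poly}(n)$, and we do not know how close a polynomial-time teacher can come to them.
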